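# A $k^{3/2}$ Law for Parametric Simplex Warm Starts on Gaussian LPs with Oblivious Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned warm starts give the simplex method a basis that is right in most columns, and they are trained to make the number $k$ of wrong columns small. We determine what such a start costs in a standard random model. The constraint matrix is Gaussian, a nondegenerate optimum is planted, and the errors may depend on that optimum but not on the matrix. The two-phase parametric simplex method then takes $O(k^{3/2}\log^8(n\rho))$ pivots in expectation, where $n$ is the number of columns and $\rho$ bounds the ratio between positive entries of the primal optimum and of the dual slack. The size of the linear program (LP) enters only through the logarithm. The exponent $3/2$ is exact whenever half of the missing basic variables are comparable in value to the largest missing one. Guiding the same method by predicted values can be much worse. For $k$ up to order $m/\log^4 m$, we give LPs with $m$ rows on which values that are exact on every correctly classified column raise the cost to $m\sqrt k$ pivots, up to logarithmic factors.

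## 1 Introduction

A simplex solver can start from any basis, and a basis that shares most of its columns with an optimal one should leave little to do. This expectation underlies learned warm starts, which predict the optimal basis column by column (Fan et al., 2023; Lu & Yan, 2025). A start with $k$ wrong columns needs at least $k$ pivots. It may need far more, because the solver does not know which columns are wrong and will also pivot out correct ones.

Parker et al. (2026) show how loose the connection can be. Across starts of one LP, overlap with an optimal basis accounts for 14% of the variance of log solve time in their experiments. They also construct two starts with equal overlap and equal pivot counts whose work differs by an unbounded factor. Their results leave a basic question open: on a typical LP, how many pivots do $k$ errors cost, and does the answer grow with the size of the LP?

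We answer this question for the parametric (shadow-vertex) simplex method on Gaussian LPs with a planted nondegenerate optimum. The errors are *oblivious*: they may depend on the planted optimum but not on the matrix. The answer depends on the auxiliary vectors, which we call shifts, that make the start optimal for an artificial problem. With unit shifts the cost is about $k^{3/2}$, however large the LP is. With shifts equal to accurately predicted values, a single error can cost a nearly linear number of pivots.

**Contributions.** All three results are for this model and this method.

- **A law for overlap.** With unit shifts, the expected pivot count is at most $k^{3/2}$ up to logarithmic factors, for every shape of LP and every planted optimum. This is tight when the missing variables have comparable values (§3.2).
- **A measure of error for general shifts.** The same upper bound holds with $k$ replaced by an effective error that weighs each mistake by its confidence. We give LPs on which it is tight and equals $m\sqrt k$ (§3.3).
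- **A method of analysis.** We express the expected pivot count as an integral over $n-1$ independent Gaussians and two scales. Uniqueness of optimal solutions then bounds this integral, with no estimates of condition numbers (§3.4).

## 2 Related work

**Probabilistic analysis of the simplex method.** The parametric rule is due to Gass & Saaty (1955). Borgwardt (1987) found shadows of size $\Theta(d^{3/2}\sqrt{\log n})$ for $n\to\infty$ Gaussian constraints in dimension $d$. Adler & Megiddo (1985) proved a quadratic law for a lexicographic variant. Smoothed bounds begin with Spielman & Teng (2004) and include Dadush & Huiberts (2018), Huiberts et al. (2023) and Bach & Huiberts (2025). Bach et al. (2025) instead use the solver's own perturbations. The smoothed and perturbation analyses allow more general matrices than ours, but all of these bounds grow polynomially with the dimension and do not use the quality of the start. Our model is that of Todd (1991), which has mainly served interior-point and first-order analyses (Xiong, 2025).

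**Parametric paths to sparse solutions.** Donoho & Tsaig (2008) study when the $\ell_1$ homotopy reaches a $k$-sparse solution in $k$ steps. Li & Singer (2018) give smoothed bounds for the Lasso path. In our setting the solution is dense, the start may be both primal and dual infeasible, and only the error is sparse.

**Algorithms with predictions.** Running times in terms of prediction error are known for matching and discrete convex problems (Dinitz et al., 2021; Sakaue & Oki, 2022). The theorem of Parker et al. (2026) is a worst-case statement about the work per pivot, whereas ours are average-case statements about the number of pivots. Our Theorem 3 has an analogue for interior-point methods, whose warm starts must be well centered (Yıldırım & Wright, 2002).

## 3 Overlap controls the pivot count on Gaussian LPs

### 3.1 Model and method

We solve
$$\min\{\mathbf c^\top x: Ax=\mathbf b,\ x\ge0\},$$
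where $A$ is an $m\times n$ matrix of independent standard Gaussians and $m<n$. Fix an $m$-set $B^\star$, a vector $x^\star\ge0$ with support $B^\star$, and a vector $s^\star\ge0$ whose support is the complement of $B^\star$. Put $\mathbf b=Ax^\star$ and $\mathbf c=s^\star+A^\top y^\star$ for any $y^\star$. Then $B^\star$ is almost surely the unique optimal basis.

A start is an $m$-set $B_0$. Its missing columns are $E=B^\star\setminus B_0$, and $k=|E|\ge1$, so its overlap is $1-k/m$. The *shifts* are a vector $\hat x\ge0$ with support $B_0$ and a vector $\hat s\ge0$ whose support is the complement of $B_0$. *Unit shifts* have all positive entries equal to 1. The method keeps an optimal basis while a parameter moves.

1. **Phase I.** Use the cost $\hat s$ and the right-hand side $\mathbf b+\lambda A\hat x$. The start $B_0$ is optimal for large $\lambda$. Decrease $\lambda$ to $0$, with one dual simplex pivot at each breakpoint.
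2. **Phase II.** Use the right-hand side $\mathbf b$ and the cost $\hat s+\lambda\mathbf c$. Increase $\lambda$ from $0$ to $\infty$, with one primal simplex pivot at each breakpoint.

The method does not need to know $k$. Let $N$ be its total number of pivots. The vectors $x^\star,s^\star,\hat x,\hat s$ are arbitrary, but they are **fixed before $A$ is drawn**. Let $\rho$ be the largest ratio between two positive entries of any one of them. The letters $c$ and $C$ denote positive absolute constants.

### 3.2 With unit shifts, $k$ errors cost $k^{3/2}$ pivots

**Theorem 1 (The $k^{3/2}$ law).** In the model of §3.1, use unit shifts.

(a) For all $m,n,x^\star,s^\star$ and $B_0$,
$$\mathbb E N\le C\,k^{3/2}\log^8(n\rho).$$

(b) If at least half of the values $x^\star_i$, $i\in E$, are at least $\gamma\max_{i\in E}x^\star_i$, then
$$\mathbb E N\ge c\,\gamma^3k^{3/2}/\log^3(n\rho).$$

**Corollary 1 (Random optimal values).** Fix $B^\star$ and $B_0$, and let the positive entries of $x^\star$ and $s^\star$ be independent half-normal variables, independent of $A$. With unit shifts,
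$$c\,k^{3/2}/\log^5 n\le\mathbb EN\le C\,k^{3/2}\log^8n .$$

In the setting of the corollary with $n\ge2m$, a start with overlap $1-\delta$ therefore leaves a fraction $\delta^{3/2}$ of the pivots of a start with overlap zero, up to logarithmic factors. Part (a) allows the optimum to be very close to degenerate, since $\rho$ appears only inside the logarithm.

### 3.3 Confident errors are costly

A predictor supplies scores as well as a basis, and it is natural to use them as shifts. Let $\hat s_{(j)}$ be the $j$-th smallest positive entry of $\hat s$. Define the *effective error*
$$K=\min\Big\{j\in\{k,\dots,n-m\}:\ \sum_{i\in E}\hat s_i^2\le j\,\hat s_{(j)}^2\Big\}.$$
The choice $j=n-m$ always qualifies, and unit shifts give $K=k$. The effective error is large when the missing columns were rejected with much more confidence than the least confidently rejected columns.

**Theorem 2 (Effective error bounds the pivot count).** In the model of §3.1, with any shifts,
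$$\mathbb EN\le C\,K^{3/2}\log^8(n\rho).$$

**Theorem 3 (Same LP, same start, different laws).** Let $n=2m\ge4$ and $1\le k\le c\,m/\log^4m$. Let $x^\star$ take the values $1,\dots,m-k$ on $B^\star\cap B_0$, and let $s^\star$ take these values outside $B^\star\cup B_0$. *Value shifts* agree with $x^\star$ and $s^\star$ on these correctly classified columns. All other positive entries of $x^\star$, $s^\star$ and the value shifts equal $m$. In the model of §3.1:

| Shifts | Lower bound on $\mathbb EN$ | Upper bound on $\mathbb EN$ |
|---|---|---|
| Unit | $c\,k^{3/2}/\log^3m$ | $C\,k^{3/2}\log^8m$ |
| Value | $c\,m\sqrt k/\log^{11}m$ | $C\,m\sqrt k\,\log^8m$ |

With one wrong column, the same start on the same LP thus costs polylogarithmically many pivots under one choice of shifts and nearly $m$ under the other.

### 3.4 Why the exponent is $3/2$

We describe the idea here and give the proofs in Appendices A to C. At each $\lambda$, the optimal basis is the sign pattern of a rescaled signal plus Gaussian noise. Complementarity makes the errors pay for every correct column whose sign is flipped. Hence only about $K$ variables are near zero at any time. Each moves at a speed of about $\sqrt K$ noise units per unit of $\log\lambda$, which gives $K^{3/2}$ crossings.

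The main difficulty is that the two scales are random and their law is hard to locate. We avoid locating it. The weight of a crossing splits into three terms. Two are probabilities of disjoint events in auxiliary problems with unique solutions, and the third counts the roots of a monotone function (Lemma 2).

The signal-plus-noise picture is familiar asymptotically from Gaussian comparison methods (Thrampoulidis et al., 2015). Here it is exact, by standard properties of the matrix $t$ distribution (Dickey, 1967). Crossings are counted by Rice's formula (Azaïs & Wschebor, 2009). The splitting echoes the trade-off between edge lengths and angles in Huiberts et al. (2023).

## 4 Limitations and conclusion

**Limitations.**

- **Oblivious errors.** A network that reads $A$ may make errors that depend on $A$, and we do not cover this. If such a policy chooses among $t$ oblivious starts, the sum of their $t$ upper bounds applies.
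- **The model.** Our matrices are dense and our optima are nondegenerate. We do not address the variation in work per pivot on sparse LPs.
- **One pivot rule.** Neither the upper nor the lower bounds cover steepest edge or Devex.
- **Logarithms.** The bounds are in expectation, and their logarithmic factors are not optimized.

**Conclusion.** On Gaussian LPs with oblivious errors, the parametric simplex method repairs a predicted basis at a cost set by the errors and almost independent of the size of the LP. This holds with unit shifts and can fail when the method follows predicted values.

## Appendix A. A formula for the expected pivot count

We write $|\cdot|$ for the Euclidean norm, $\phi_d$ for the standard Gaussian density in dimension $d$, $\phi=\phi_1$, and $\bar\Phi$ for the Gaussian upper tail. The symbol $\delta(F)$ denotes surface measure on $\{F=0\}$ divided by $|\nabla F|$. It may be integrated out against any variable in which $F$ has nonzero derivative.

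### A.1 Both phases are one problem

The subspace $W=\ker A$ is uniformly distributed, and almost surely every $m$-set is a basis. For $u,v\ge0$ consider the feasible and bounded LP $\min\{v\cdot x:x\in u+W,\ x\ge0\}$. A basis $B$ with complement $Q$ has basic solution $x=u+p$ and reduced costs $s=v+r$, where
$$p\in W,\quad p_Q=-u_Q,\qquad r\in W^\perp,\quad r_B=-v_B .$$
With $T=A_B^{-1}A_Q$, this reads $x_B=u_B+Tu_Q$ and $s_Q=v_Q-T^\top v_B$. The basis is optimal if $x,s\ge0$. These conditions are symmetric under $(W,u,B)\leftrightarrow(W^\perp,v,Q)$.

Each phase is therefore a family
$$u=u^\circ+\lambda w,\qquad v\text{ fixed},\qquad\lambda>0 .$$
Phase I has $(u^\circ,w,v)=(x^\star,\hat x,\hat s)$. Phase II has $(u^\circ,w,v)=(\hat s,s^\star,x^\star)$, with $W^\perp$ and $n-m$ in place of $W$ and $m$.

In both phases, $I=\operatorname{supp}w$ and $\operatorname{supp}u^\circ$ have $m$ elements, $\operatorname{supp}v=I^c$, and $\operatorname{supp}u^\circ\setminus I=E$. Put $O=I^c\setminus E$. Rescaling the three vectors does not change the path, so we take their positive entries in $[1,\rho]$. From now on $N$ counts the pivots of one phase.

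Almost surely no nonbasic reduced cost vanishes: $s_Q$ has a density if $B\ne I$, and $s=v$ if $B=I$. Also, no two basic variables vanish at the same $\lambda>0$. To see this, note that $u_Q\neq0$. Given row $i$ of $T$, the affine function $x_i(\lambda)$ almost surely has at most one root. The vanishing of $x_j$ at that root is a nontrivial affine condition on row $j$. At $\lambda=0$, either $u_Q\ne0$ or $x_B=u^\circ_B>0$, so the junction of the phases is nondegenerate too.

Call $(B,j,\lambda)$ a *wall* if $j\in B$, $x_j=0$, $x_{B\setminus j}>0$ and $s_Q>0$. Each pivot gives two walls, one for each of its bases, and every wall arises this way.

Put $P=B\setminus j$, and call the wall *regular* if $P\not\subseteq I$ and $B\neq\operatorname{supp}u^\circ$. If $P\subseteq I$, then the basis $I$ is optimal and degenerate at $\lambda$, which happens for at most one $\lambda$. The basis $\operatorname{supp}u^\circ$ has at most two walls. So at most four walls are irregular.

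### A.2 The joint law of the primal and dual solutions

Let $U\subset\mathbb R^n$ be a subspace of dimension $d\in[1,n-1]$, and let $W$ be uniform of dimension $\ell=n-d$. Subscripts $U$ and $U^\perp$ denote orthogonal projections. Write $W=\{z-Tz:z\in U^\perp\}$ with $T:U^\perp\to U$.

**Lemma 1.** Let $p\in W$ have a fixed component $p_{U^\perp}=p^\circ\neq0$. Let $r\in W^\perp$ have component $r_U=r^\circ\ne0$, where $r^\circ$ may be a measurable function of $p$. On an enlarged probability space there are $\alpha,\beta>0$ such that, with $\bar p=\alpha p$ and $\bar r=\beta r$, the law of $(\alpha,\beta,\bar p_U,\bar r_{U^\perp})$ is
$$2J_U\,\delta(\bar p\cdot\bar r)\,\phi_n(\bar p-\bar r)\,d\bar p_U\,d\bar r_{U^\perp}\frac{d\alpha}\alpha\frac{d\beta}\beta, \tag{1}$$
where $\chi=|\bar p_{U^\perp}|$ and $J_U=\chi^2|\bar r_U|^2+(\bar p_{U^\perp}\cdot\bar r)^2$.

Let $f\in U$ be a unit vector and let $h\in U^\perp$ be orthogonal to $p^\circ$. Conditionally on $(\alpha,\beta,p,r)$,
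$$\mathbb E|f^\top Th|\le\Big(1+\frac{|f\cdot\bar p|}\chi\Big)\Big(|h|+\frac{\chi\,|h\cdot\bar r|}{\sqrt{J_U}}\Big). \tag{2}$$
If $f\perp r^\circ$, the same conditional expectation is at least $\frac2\pi|h|$.

*Proof.* Say that a random matrix $Y$ has *type $n$* if its density is proportional to $\det(\mathrm{Id}+YY^\top)^{-n/2}$. This law is invariant under rotations on either side. In orthonormal coordinates $T$ has type $n$: write $T=G_1^{-1}G_2$ with Gaussian blocks and integrate out $G_1$.

Suppose $Y$ has type $n$ and $t$ columns. Let $X$ be its first column, and write the others as $(\mathrm{Id}+XX^\top)^{1/2}Y_1$. Then
$$\det(\mathrm{Id}+YY^\top)=(1+|X|^2)\det(\mathrm{Id}+Y_1Y_1^\top),$$
and the substitution has Jacobian $(1+|X|^2)^{(t-1)/2}$. So $Y_1$ has type $n$ and is independent of $X$, whose density is proportional to $(1+|X|^2)^{-(n-t+1)/2}$. The same holds for rows.

**The law.** Put $e=p^\circ/|p^\circ|$, $f_0=r^\circ/|r^\circ|$, $X=Te$, $\tau=f_0\cdot X$ and $\Sigma=(\mathrm{Id}+XX^\top)^{1/2}$. On $e^\perp$ we have $T=\Sigma T_1$, with $T_1$ of type $n$ and independent of $X$. The unit vector $f_1=\Sigma f_0/\sqrt{1+\tau^2}$ depends only on $X$. Hence $y=T_1^\top f_1\in\mathbb R^{\ell-1}$ is independent of $X$.

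The densities of $X$ and $y$ are proportional to $(1+|X|^2)^{-(d+1)/2}$ and $(1+|y|^2)^{-(\ell+1)/2}$. We may therefore write $X=G/\chi$ and $y=G'/\Psi$ with four independent variables. Here $G,G'$ are standard Gaussian, $\chi$ is half-normal, and $\Psi$ has density $\Psi e^{-\Psi^2/2}$.

Set $\alpha=\chi/|p^\circ|$ and $\beta=\Psi/(|r^\circ|\sqrt{1+\tau^2})$. Since $r=r^\circ+T^\top r^\circ$,
$$\bar p=\chi e-G,\qquad\bar r=\Psi\frac{f_0+\tau e}{\sqrt{1+\tau^2}}+G',\qquad J_U=\chi^2\Psi^2 .$$
The joint law is thus
$$2\chi\Psi^2(2\pi)^{-n/2}e^{-(|\bar p|^2+|\bar r|^2)/2}\,dG\,dG'\,\frac{d\alpha}\alpha\frac{d\beta}\beta .$$
This is (1), because $\bar p\cdot\bar r=0$ and $\delta(\bar p\cdot\bar r)\,d\bar r_{U^\perp}=dG'/\chi$.

**The conditional bounds.** Removing the row $y$ from $T_1$ leaves $Z(\mathrm{Id}+yy^\top)^{1/2}$. The matrix $Z$ has size $(d-1)\times(\ell-1)$ and type $n$, and it is independent of the variables above. An entry $z$ of $Z$ has density $\frac2\pi(1+z^2)^{-2}$, so $\mathbb E|z|=2/\pi$ and $\mathbb Ez^2=1$.

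Let $f_\perp$ be the part of $\Sigma f$ orthogonal to $f_1$. In conditional law,
$$f^\top Th=(\Sigma f\cdot f_1)(y\cdot h)+|f_\perp|\sqrt{|h|^2+(y\cdot h)^2}\;z .$$
Its second moment is at most $(1+(f\cdot X)^2)(|h|^2+(y\cdot h)^2)$, which gives (2). If $f\perp f_0$, then $|\Sigma f\cdot f_1|\le|f\cdot X|$, so $|f_\perp|\ge1$. The lower bound follows because $z$ is symmetric. ∎

### A.3 Counting walls

Apply Lemma 1 with $U=\mathbb R^B$, and write
$$\bar u=\alpha u,\quad\bar v=\beta v,\quad\bar w=\alpha\lambda w,\quad g=\bar p-\bar r,\quad\xi=\bar u-\bar v+g=\alpha x-\beta s .$$
The basis $B$ is optimal exactly when $\xi_B\ge0\ge\xi_Q$. The change of variables from $(\bar p_B,\bar r_Q)$ to $g$ has unit Jacobian. When $B$ is optimal, $\bar p\cdot\bar r$ equals
$$F=\sum_iF_i,\qquad F_i=\min\{\bar v_i^2-\bar v_ig_i,\ \bar u_i^2+\bar u_ig_i\}. \tag{3}$$
The first expression is attained when $\xi_i\ge0$ and the second when $\xi_i\le0$. In particular, $F_i=-\bar u_i\xi_i^-$ on $I$ and $F_i=-\bar v_i\xi_i^+$ on $O$.

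Fix $j$ and $\lambda$. Given $\alpha,\beta$ and $g_{-j}=(g_i)_{i\ne j}$, set $g_j=\bar v_j-\bar u_j$, so that $\xi_j=0$ and $F_j=\bar u_j\bar v_j$. Put $P=\{i:\xi_i>0\}$, $B=P\cup\{j\}$ and $Q=B^c$. Define
$$d\nu_{j,\lambda}=\delta(F)\,\phi_{n-1}(g_{-j})\,dg_{-j}\frac{d\alpha}\alpha\frac{d\beta}\beta$$
on the set where $|P|=m-1$, $P\not\subseteq I$ and $B\ne\operatorname{supp}u^\circ$. On this set write
$$\chi=|\bar u_Q|,\quad\psi=|\bar v_P|,\quad J_0=\chi^2\psi^2+(\bar u_Q\cdot\bar r_Q)^2,\quad J=J_0+\chi^2\bar v_j^2 .$$
Thus $J$ is the weight $J_U$ of Lemma 1.

The root of $x_j(\lambda)$ is a smooth function of row $j$ of $T$, with gradient of norm $|u_Q|/|\dot x_j|$. By the coarea formula, the expected number of walls of $(B,j)$ is
$$\int\mathbb E\big[\delta(x_j)\,|\dot x_j|\,;\ x_P>0,\ s_Q>0\big]\,d\lambda .$$
We insert (1), use $\delta(x_j)=\alpha\,\delta(\xi_j)$, and sum over regular walls. This gives
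$$\mathcal N\le\mathbb EN\le\mathcal N+2,\qquad\mathcal N=\sum_j\int_0^\infty\frac{d\lambda}\lambda\int\phi(g_j)\,J\,V\,d\nu_{j,\lambda}, \tag{4}$$
where $V$ is the conditional expectation of $|\alpha\lambda\dot x_j|$.

To bound $V$, put
$$\eta=\frac{\bar w_Q\cdot\bar u_Q}{\chi^2},\qquad h=\bar w-\eta\bar u,\qquad q=h_Q\cdot\bar r_Q .$$
Since $0\le\bar w\le\bar u$, we have $0\le\eta\le1$, $|h_j|\le\bar u_j$ and $|h_Q|\le\chi$. Also $h_Q\perp u_Q$. Because $x_j=0$, we have $\alpha\lambda\dot x_j=h_j+(Th_Q)_j$. Lemma 1 now gives
$$JV\le J|h_j|+\Big(1+\frac{\bar u_j}\chi\Big)\big(J|h_Q|+\sqrt J\,\chi|q|\big), \tag{5}$$
$$V\ge\tfrac2\pi|h_Q|\quad\text{for }j\in I. \tag{6}$$

## Appendix B. Proof of Theorem 2 and Theorem 1(a)

### B.1 Three bounds from uniqueness

Put $t=\log(\alpha\max\{1,\lambda\}/\beta)$ and $D=w_Q\cdot r_Q$. At a regular wall, $D=w\cdot s>0$.

**Lemma 2.** For every $j$, every $\lambda$ in (7) and (8), and every measurable $\Theta\ge0$,
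$$\int(\chi^2+\psi^2)\,\Theta(t,g_{-j})\,d\nu_{j,\lambda}\le\int\mathbb E\,\Theta(t,g_{-j})\,dt, \tag{7}$$
$$\int J_0\,d\nu_{j,\lambda}\le1, \tag{8}$$
$$\int_0^\infty\frac{d\lambda}\lambda\int\frac{\chi^2q^2}{\alpha\beta\lambda}\,\Theta(D)\,d\nu_{j,\lambda}\le\int_0^\infty\Theta(D)\,dD . \tag{9}$$
The expectation in (7) is over a standard Gaussian $g_{-j}$.

*Proof.* **Bound (7).** Fix $t$ and $g_{-j}$, so that $\alpha$ is proportional to $\beta$. By (3), $F/\beta$ is nondecreasing in $\beta$. At a root in the domain of $\nu_{j,\lambda}$,
$$\beta\,\partial_\beta F=\chi^2+\psi^2+\bar u_j\bar v_j>0 .$$
So there is at most one such root. Integrating $\delta(F)$ against $d\beta/\beta$ gives (7).

**Bound (8).** Put $\kappa=u_jv_j$. It does not depend on $\lambda$, since $w_jv_j=0$. We replace complementarity in coordinate $j$ by the decreasing curve $r_j=\kappa/p_j$, $p_j>0$.

For each $P$ allowed in $\nu_{j,\lambda}$, define $p\in W$ by $p_Q=-u_Q$. Then define $r\in W^\perp$ by $r_P=-v_P$ and $r_j=\kappa/p_j$. With $x=u+p$ and $s=v+r$, call $P$ *successful* if $p_j>0$, $x_P>0$ and $s_Q>0$. If two different sets were successful, the differences of their solutions would satisfy
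$$0=\Delta p\cdot\Delta r=\sum_{i\ne j}\Delta x_i\,\Delta s_i+\Delta p_j\,\Delta r_j . \tag{10}$$
Every term on the right is nonpositive, and an index in exactly one of the two sets gives a negative term. This is impossible, so the success probabilities sum to at most 1.

We compute them by (1) with $U=\mathbb R^{P\cup\{j\}}$. On success, $\bar p\cdot\bar r=F$ and $J_U\ge J_0$, and neither $F$ nor $J_0$ depends on $\bar p_j$. Integrating out $\bar p_j$ contributes the Cauchy–Schlömilch integral
$$\int_0^\infty\phi\big(y-\alpha\beta\kappa/y\big)\,dy=\tfrac12 . \tag{11}$$
This proves (8).

**Bound (9).** We may restrict to sets $P$ for which $u^\circ_Q$ and $w_Q$ are linearly independent, since otherwise $h_Q=0$. In particular $n-m\ge2$. Fix $D>0$, and let $W'$ be uniform of dimension $n-m-1$. We now treat $\lambda$ as an unknown.

Define $p\in W'$ and $\lambda$ by $p_Q=-u^\circ_Q-\lambda w_Q$. Define $r\in W'^\perp$ by $r_P=-v_P$, $r_j=\kappa/p_j$ and $w_Q\cdot r_Q=D$. Success is defined as before, with the added condition $\lambda>0$. For every $P$ we have $\sum_{i\ne j}w_ir_i=D$. The term in $\Delta\lambda$ therefore cancels, and (10) still holds. So again at most one $P$ is successful.

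Apply (1) with $U=\mathbb R^{P\cup\{j\}}\oplus\operatorname{span}(w_Q)$. Let $\Pi$ project onto the plane spanned by $u_Q$ and $w_Q$. Then $J_U\ge|\bar p_{U^\perp}|^2|\Pi\bar r|^2$. The parallelogram spanned by $\bar u_Q$ and $\bar w_Q$ has area $|\bar w_Q||\bar p_{U^\perp}|=\chi|h_Q|$. Hence
$$|\bar w_Q|^2J_U\ge\chi^2q^2 .$$
At fixed $\alpha$ and $\beta$,
$$d\bar p_U\,d\bar r_{U^\perp}\,dD=\frac{\alpha|w_Q|^2}\beta\,d\bar p_B\,d\bar r_Q\,d\lambda=\frac{|\bar w_Q|^2}{\alpha\beta\lambda}\,d\bar p_B\,d\bar r_Q\,\frac{d\lambda}\lambda .$$
Multiply the sum of the success probabilities by $\Theta(D)$, integrate over $D$, and use (11). This gives (9). ∎

### B.2 Restriction to typical noise

Let $L=C_0\sqrt{\log(n\rho)}$ for a large absolute constant $C_0$. The constants in the failure probabilities below do not depend on $C_0$. For $0\le y\le L$ we use
$$\bar\Phi(y+1/L)\ge c\,\bar\Phi(y),\qquad\phi(y)\le CL\,\bar\Phi(y),\qquad\bar\Phi(L)\le1/n. \tag{12}$$

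Let $Z(a)$ be a sum of at most $n$ independent $[0,1]$-valued terms, each nonincreasing in $a\ge0$. Suppose its mean is continuous and tends to $0$. With probability at least $1-Cne^{-cL^2}$,
$$\tfrac12\mathbb EZ(a)-L^2\le Z(a)\le2\,\mathbb EZ(a)+L^2\quad\text{for all }a\ge0. \tag{13}$$
This follows from monotonicity and Chernoff's bound, applied at $a=0$ and at one point for each integer value of the mean.

For given $\lambda$, call the noise *typical* if all $|g_i|\le L$ and (13) holds for the sums
$$\sum_{i\in I}\mathbf 1\{g_i<-\alpha u_i-\varepsilon\},\qquad\sum_{i\in O}\mathbf 1\{g_i>\beta v_i+\varepsilon\},\qquad\varepsilon\in\{0,1/L\},$$
as functions of $\alpha$ and $\beta$. For $\nu_{j,\lambda}$, coordinate $j$ is omitted from this definition. The *main region* of (4) consists of the points with typical noise, $|g_j|\le L$, $|t|\le L^2$ and $|\log\lambda|\le L^2$.

**Lemma 3.** The points outside the main region contribute at most 1 to $\mathcal N$.

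*Proof.* At a regular wall, $Q$ meets both $I$ and $\operatorname{supp}u^\circ$, and $P$ meets $\operatorname{supp}v$. So
$$\alpha\max\{1,\lambda\}\le\chi\le|\bar u|\le2\rho\sqrt n\,\alpha\max\{1,\lambda\},\qquad\beta\le\psi\le|\bar v|\le\rho\sqrt n\,\beta .$$
The linear map that sends $\bar w$ to $h$ kills $\bar u$ and has norm at most $1+|\bar u|/\chi$. Applying it to $\bar w$ and to $\bar w-\bar u=-\alpha u^\circ$ gives $|h|\le(n\rho)^C\min\{\lambda,1/\lambda\}\,\chi$.

Since $\bar p\cdot\bar r=0$, we have $|g|^2=|\bar p|^2+|\bar r|^2$ and $\bar p_Q\cdot\bar r_Q=-\bar p_B\cdot\bar r_B$. Hence $\sqrt J\le|g|\min\{\chi,|\bar v_B|\}$ and $|q|\le|h||g|$. By (5),
$$\frac{\phi(g_j)JV}{\chi^2+\psi^2}\le(n\rho)^C\min\{\lambda,1/\lambda\}\,e^{-|t|}\,(1+|g_{-j}|)^3e^{-g_j^2/4}.$$
Now apply (7), using the Cauchy–Schwarz inequality for atypical noise. Each of the four ways to leave the main region contributes at most $(n\rho)^Ce^{-cL^2}$. Their sum is at most 1 when $C_0$ is large. ∎

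### B.3 Few variables are near zero

Call $i\in I$ *flipped* if $\xi_i<0$, and $i\in O$ flipped if $\xi_i>0$. Let $n_I$ and $n_O$ count the flipped indices. Since $|P|=m-1$, we have $|n_I-n_O|\le k+1$.

**Lemma 4.** In the main region, $n_I+n_O\le CL^2K$. With $M=CL^2\sqrt K$,
$$\chi^2+\psi^2+\bar u_j\bar v_j\le M^2,\quad\bar u_j\le2M,\quad|q|\le2M\chi,\quad\alpha\beta\lambda(1+D)\le3M^2. \tag{14}$$
Let $H_j$ be the supremum of $\phi(g_j)(1+\bar u_j+\bar v_j)^2$ over the main region, including over $\lambda$. Then $\sum_jH_j\le CL^9K$.

*Proof.* **Flips.** Consider Phase I, where $v=\hat s$, and put $\sigma=\hat s_{(K)}$. Suppose $n_O\ge CL^2K$ with $C$ large. By (12) and (13), at least $cn_O\ge4K$ indices of $O$ have $\xi_i>1/L$. At least half of them have $\hat s_i\ge\sigma$. Each of these satisfies $\beta\sigma\le\bar v_i<g_i\le L$ and $F_i\le-\beta\sigma/L$. Since $F=0$,
$$\frac{c\,n_O\,\beta\sigma}{2L}\le\sum_{i\in E}F_i\le\sum_{i\in E}(\beta^2\hat s_i^2+L\beta\hat s_i)\le K(\beta\sigma)^2+LK\beta\sigma\le2LK\beta\sigma .$$
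So $n_O\le CL^2K$ in all cases, and the same bound follows for $n_I$.

In Phase II, use $(I,u,\alpha)$ in place of $(O,v,\beta)$ and the other expression in (3). Here $u=\hat s$ on $E$ and $u\ge\hat s$ on $I$. Only $k\le K$ indices of $I$ have $\hat s_i=0$, so the same count applies.

**Norms.** Let $S$ consist of $E\setminus\{j\}$ and the flipped indices. Choose the constant in $M$ so that $M\ge\max\{L,L\sqrt{|S|}\}$. The vectors $\bar u_Q$, $\bar w_Q$, $h_Q$ and $\bar v_P$ are supported in $S$. The equation $F=0$ reads
$$\chi^2+\psi^2+\bar u_j\bar v_j=\bar v_P\cdot g_P-\bar u_Q\cdot g_Q\le M\sqrt{\chi^2+\psi^2}.$$
This gives the first bound in (14). The second follows from $|\bar u_j-\bar v_j|\le L$. On $Q$ we have $\bar r=-\bar u-g$, so $|\bar r_{Q\cap S}|\le2M$. Thus $|q|\le2M\chi$ and $\alpha\beta\lambda D=\bar w_Q\cdot\bar r_Q\le2M^2$. Finally, $\alpha\beta\lambda\le\chi\psi\le M^2$.

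**The sum over $O$.** By (13), every point of the main region satisfies $\sum_{i\in O}\bar\Phi(\beta v_i)\le CL^2K$. Let $\beta_0\ge0$ be the least number with this property. For $j\in O$ we have $|g_j|=\beta v_j\le L$, so (12) gives $H_j\le CL^3\bar\Phi(\beta_0v_j)$. These terms sum to at most $CL^5K$.

**The sum over $I$.** The same argument gives a threshold $\alpha_0(\lambda)$ for each $\lambda$. Cover the range of $\lambda$ by a geometric grid with ratio $1+L^{-2}$, which has $O(L^4)$ points. Round $\lambda$ up to a grid point $\lambda'$. Then $\alpha\ge\alpha_0(\lambda')$, and $\alpha u_j$ increases by at most $1/L$. By (12),
$$H_j\le CL^3\sum_{\lambda'}\bar\Phi\big(\alpha_0(\lambda')\,u_j(\lambda')\big).$$
These terms sum to at most $CL^9K$.

**The sum over $E$.** On $E$, neither $u$ nor $v$ depends on $\lambda$. Split $E$ into $O(L^2)$ classes on which $u_i/v_i$ varies by a factor of at most 2. Sort each class by decreasing $v_i$.

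Suppose $j$ has rank $l$ in its class and $\bar u_j+\bar v_j>4L$. Then $\bar u_j$ and $\bar v_j$ are within a factor 2 of each other. Each earlier index $i$ has $\bar v_i\ge\bar v_j$ and $\bar u_i\ge\bar u_j/2$, and it contributes $\bar u_i^2$ or $\bar v_i^2$ to $\chi^2+\psi^2$. By (14), $l(\bar u_j+\bar v_j)^2\le CM^2$. So in all cases $H_j\le C(L^2+M^2/l)$. These terms sum to at most $CL^4M^2\le CL^8K$. ∎

### B.4 The count

In the main region, (5) and (14) give
$$JV\le J(\chi+2\bar u_j)+\sqrt J\,\chi|q|+2M\sqrt J\,\chi\bar u_j .$$
Apply the inequality of arithmetic and geometric means to the last two terms, and substitute $J=J_0+\chi^2\bar v_j^2$. This yields
$$JV\le C\Big(MJ_0+M(\bar u_j+\bar v_j)^2\chi^2+\frac{\chi^2q^2}M\Big),$$
and therefore
$$\phi(g_j)JV\le CH_j\Big(MJ_0+M\chi^2+\frac{\chi^2q^2}M\Big).$$

We integrate the three terms over the main region against $d\nu_{j,\lambda}\,d\lambda/\lambda$. By (8), the first gives at most $2ML^2$. By (7), the second gives at most $4ML^4$.

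For the third, $p\cdot r=0$ and $x\cdot s=0$ imply $u\cdot s+v\cdot x=u\cdot v\le n\rho^2$. Since $\lambda D\le u\cdot s$, we have $D\le n\rho^2e^{L^2}$. Use (14), and then (9) with $\Theta(D)=1/(1+D)$ on this range. The third term gives at most $CML^2$.

By (4) and Lemmas 3 and 4, each phase has
$$\mathbb EN\le3+CL^9K\cdot ML^4\le CL^{15}K^{3/2}.$$
This proves Theorem 2. Unit shifts have $K=k$, which gives Theorem 1(a). ∎

## Appendix C. Proofs of Theorem 1(b), Corollary 1 and Theorem 3

All lower bounds count Phase I only, so $I=B_0$.

### C.1 A criterion for many pivots

Fix $\lambda\ge1$. Now let all $n$ coordinates of $g$ be free, and put $B=\{i:\xi_i>0\}$ and $J=J_{\mathbb R^B}$. On the set where $|B|=m$ and $B\ne I$, define
$$d\mu_\lambda=2J\,\delta(F)\,\phi_n(g)\,dg\,\frac{d\alpha}\alpha\frac{d\beta}\beta .$$
By Lemma 1, its total mass is the probability that $B_0$ is not optimal at $\lambda$. At each of its points, $F=0$ and
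$$n_I=n_O+|B\cap E|\ge1 .$$

**Lemma 5.** Let $\Lambda\ge1$ and $K'\ge CL^2$. Suppose that for each $\lambda\in[\Lambda,2\Lambda]$:

1. Some $i\in I$ has $u_i\le|u_E|$.
2. Outside a set of $g$ of Gaussian probability at most $n^Ce^{-cL^2}$, every point of $\mu_\lambda$ has $n_I\ge K'$ and $|h_Q|^2\ge K'$.

Then $\mathbb EN\ge cK'^{3/2}$.

*Proof.* For the basis $B_0$, the variable $x_i$ is $u_i$ plus $|u_E|$ times a standard Cauchy variable. By the first assumption, $\mu_\lambda$ has mass at least $1/4$.

Add to the exceptional set the atypical $g$, and those $g$ for which (13) fails for $\sum_{i\in I}\mathbf 1\{g_i>0\}\bar\Phi(\alpha u_i)$. The proof of (7) applies to $\mu_\lambda/(2J)$, with $\psi=|\bar v_B|$. As in Lemma 3, $J/(\chi^2+\psi^2)\le(n\rho)^C|g|^2e^{-|t|}$. So the exceptional set has $\mu_\lambda$-mass at most $1/8$.

Outside that set, $\phi\ge\bar\Phi/2$ on $[0,\infty)$ and (13) give
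$$\sum_{j\in B\cap I}\phi(\bar u_j)\ge\tfrac12\sum_{j\in I}\mathbf 1\{g_j>0\}\bar\Phi(\bar u_j)\ge\frac{n_I}{16}-L^2\ge cK' .$$

For $j\in B\cap I$, none of $F$, $J$ and $h_Q$ depends on $g_j$. Integrating $g_j$ out of $\mathbf 1\{j\in B\}\,\mu_\lambda$ therefore leaves at most $2J\nu_{j,\lambda}$. The excluded basis $B^\star$ does not matter here, because it has $h_Q=0$. By (4) and (6),
$$\mathbb EN\ge\frac1\pi\int_\Lambda^{2\Lambda}\frac{d\lambda}\lambda\int|h_Q|\sum_{j\in B\cap I}\phi(\bar u_j)\,d\mu_\lambda\ge cK'^{3/2}.\qquad∎$$

Below, $g$ is always typical. In particular, every $F_i\ge-L^2/4$.

### C.2 Proof of Theorem 1(b)

The two phases together take at least $k$ pivots. This proves the claim if $k<CL^6/\gamma^2$, so assume otherwise.

Put $z=\max_{i\in E}x_i^\star$, $\Lambda=300Lz$ and $a=\alpha z$, and let $\lambda\in[\Lambda,2\Lambda]$. On $B_0\setminus B^\star$ we have $u_i=\lambda\le\gamma z\sqrt{k/2}\le|u_E|$. This is the first condition of Lemma 5. Outside a set of probability $Ce^{-cL^2}$:

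- at least $k/100$ indices of $B_0\setminus B^\star$ have $g_i<-2$;
- at least $k/20$ indices of $E$ have $x_i^\star\ge\gamma z$ and $g_i<-1$;
- $|u_E\cdot g_E|\le L|u_E|$.

**The scale.** Some index of $I$ is flipped, so $\alpha\lambda\le L$ and $a\le1/300$. By (3), the indices of $E$ contribute at most $2Lak$ to $F$.

Suppose $\alpha\lambda<1$. Then each index in the first item contributes at most $-\alpha\lambda\le-300La$. This forces $F<0$, a contradiction. So $\alpha\lambda\ge1$ and $a\ge1/(600L)$.

**Missing columns stay nonbasic.** The indices in the second item have $\xi_i\le a-1<0$. Hence
$$|\bar u_E|^2\ge|\bar u_{E\cap Q}|^2\ge k\gamma^2a^2/20\ge ck\gamma^2/L^2\ge4L^2 .$$

**Many columns are flipped.** For $i\in E\cap B$ we have $F_i\ge\bar u_i^2+\bar u_ig_i-L^2$. Both $n_O$ and $|B\cap E|$ are at most $n_I$. Therefore
$$0=F\ge|\bar u_E|^2-L|\bar u_E|-2L^2n_I ,$$
and $n_I\ge ck\gamma^2/L^4$.

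**The speed.** On flipped indices of $I$ we have $h_i=\alpha\lambda-\eta\bar u_i$ and $\bar u_i\le L$. If $\eta\le1/(2L)$, then $|h_Q|^2\ge n_I/4$. Otherwise $h=-\eta\bar u$ on $E$ gives $|h_Q|^2\ge|\bar u_{E\cap Q}|^2/(4L^2)$.

Lemma 5 applies with $K'=ck\gamma^2/L^4$ and gives $\mathbb EN\ge c\gamma^3k^{3/2}/L^6$. ∎

### C.3 Proof of Corollary 1

The ratio of two independent half-normal variables is the absolute value of a Cauchy variable. So $\Pr(\rho>y)\le n^2/y$, and $\mathbb E\log^8(n\rho)\le C\log^8n$. Theorem 1(a) gives the upper bound.

With probability at least $1/2$, three events hold together: $\rho\le Cn^2$, all entries are at most $C\sqrt{\log n}$, and at least half of the entries of $x^\star_E$ exceed $1/10$. The last follows from Markov's inequality. On these events, Theorem 1(b) applies with $\gamma=c/\sqrt{\log n}$. ∎

### C.4 Proof of Theorem 3

Here $\rho=m$. The row for unit shifts is Theorem 1 with $\gamma=1$. Value shifts have $\hat s_{(j)}\ge j$, so $K\le\lceil K_0\rceil$ for $K_0=(km^2)^{1/3}$. Theorem 2 gives their upper bound.

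For the lower bound, let $\Lambda$ be an absolute constant fixed below, and let $\lambda\in[\Lambda,2\Lambda]$. We then take the constant in the range of $k$ so small that $m/(kL^8)$, and hence $m$, is as large as needed. The first condition of Lemma 5 holds because $1+\lambda\le m$.

Put $a=\alpha m$, $b=\beta m$ and $a'=(1+\lambda)a$. On $E$ we have $\bar u_i=a$ and $\bar v_i=b$. The correct basic column of value $l$ has $\bar u_i=a'l/m$, and the correct nonbasic column of value $l$ has $\bar v_i=bl/m$.

By Chernoff's bound, the following holds outside a set of probability $n^Ce^{-cL^2}$. For every $y\le m-k$, at least $cy-L^2$ correct basic columns with value in $[y/2,y]$ have $g_i<-2$.

**The primal scale is large.** The indices of $E$ contribute at most $ka'(a'+L)$ to $F$.

Suppose $a'\le1$, and take $y=m-k$. Each of the columns just counted contributes at most $-a'/4$. So $cm-L^2\le8kL$, which is false.

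Hence $a'>1$. Take $y=(m-k)/a'$. Each counted column now contributes at most $-1/4$, so $cm/a'-L^2\le8Lka'^2$. It follows that
$$a'\ge c\,\big(m/(kL^2)\big)^{1/3}, \tag{15}$$
and in particular $a\ge4L$. No column of $B_0\setminus B^\star$ is flipped, since there $\bar u_i=\lambda a>L$.

**The dual scale is larger.** By (13),
$$c\min\{m,m/b\}-CL^2\le n_O\le n_I\le C(m/a'+L^2).$$
So $b\ge c_1\min\{a',m/L^2\}$ for a constant $c_1\le1$ that does not depend on $\Lambda$. Fix $\Lambda=2/c_1$. Then $b\ge4L$, and each $i\in E$ has $F_i\ge\min\{a,b\}^2/2$. There are at most $2n_I$ negative terms in $F$, so
$$n_I\ge k\min\{a,b\}^2/L^2 .$$
If $a'\ge m/L^2$, this would give $n_I>m$. Therefore $b\ge c_1a'\ge2a$. Every $i\in E$ then has $\xi_i\le a-b+L<0$, so $E\subseteq Q$.

**Flips and speed.** By (15),
$$|\bar u_E|^2=ka^2\ge cK_0/L^2,\qquad n_I\ge cK_0/L^4 .$$
The flipped columns of $I$ have distinct positive integer values, so
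$$|\bar u_{Q\cap I}|^2\ge(a'/m)^2\,n_I^3/3\ge cK_0/L^{14}.$$
On $Q\cap I$ we have $h=(\frac\lambda{1+\lambda}-\eta)\bar u$, and on $E$ we have $h=-\eta\bar u$. One of these two coefficients is at least $1/4$ in absolute value. Hence $|h_Q|^2\ge cK_0/L^{14}$.

Lemma 5 applies with $K'=cK_0/L^{14}$, which exceeds $CL^2$ because $K_0\ge m^{2/3}$. It gives
$$\mathbb EN\ge c\,m\sqrt k/L^{21}\ge c\,m\sqrt k/\log^{11}m .\qquad∎$$
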